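# The least number of inputs in higher-order Lie bracket averaging of control-affine systems with application to extremum seeking

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many oscillatory inputs a control-affine system needs in order that its averaging terms of all orders $2,\dots,r$ have nonzero limits at high frequency. An input is a fixed periodic waveform multiplied by a gain that depends on the frequency $\omega$. Existing general constructions use a number of inputs at least linear in $r$. For the usual power gains $\omega^{p_i}$, $0<p_i<1$, we show that the least number is $\log_2\log_2 r+O(1)$. For arbitrary gains of size $o(\omega)$, it lies between $\alpha(r)-1$ and $2\alpha(r)+4$, where $\alpha$ is an inverse Ackermann function. The lower bounds hold for all smooth vector fields and all continuous zero-mean waveforms. Generating an arbitrary combination of brackets of lengths $2,\dots,r$ of $\ell\ge2$ vector fields takes, in the worst case, $\Theta(\ell\log\log r)$ and $\Theta(\ell\,\alpha(r))$ inputs, respectively. We apply the results to scalar extremum seeking, where $\lceil\log_2\log_2 r\rceil+4$ sinusoids excite all odd derivatives of the cost of order below $r$ with the descent sign. A recent design uses $r$ sinusoids for this purpose.

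## 1 Introduction

### 1.1 Lie bracket approximation and complete averaging

We consider control-affine systems

$$\dot x=b_0(x)+\sum_{i=1}^m a_i(\omega)\,b_i(x)\,u_i(\omega t),\qquad x\in\mathbb R^n, \tag{1}$$

with drift $b_0$, control vector fields $b_i$, periodic waveforms $u_i$ and gains $a_i(\omega)$. Each of the $m$ summands is one *input*, and the same vector field may occur in several inputs. The standard choice is that of *power gains*, $a_i=\omega^{p_i}$ with $p_i\in(0,1)$.

For suitable inputs, the solutions of (1) converge as $\omega\to\infty$ to those of an autonomous system built from the Lie brackets $[b_i,b_j]=\frac{\partial b_j}{\partial x}b_i-\frac{\partial b_i}{\partial x}b_j$. This was shown in [2]. The authors of [3,4] generated arbitrary combinations of brackets by assigning the amplitude $\omega^{(k-1)/k}$ to brackets of length $k$. Their construction thus uses $r-1$ different exponents for the lengths $2,\dots,r$.

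Pokhrel and Eisa [1] organized Lie bracket systems (LBSs) into a sequence of averaging terms $L_2,L_3,\dots$, where $L_k$ contains the brackets of length $k$. They call the high-frequency limit of this expansion, when it exists, the *complete averaging asymptote*.

### 1.2 The number of inputs in extremum seeking systems

In extremum seeking control (ESC), a bracket of length $k$ gives access to the $(k-1)$th derivative of a cost $J$. For a scalar cost, the gradient scheme of [5] has two inputs. The Newton-based scheme of [6] adds the Hessian and has three. The designs in [1] that are influenced by the third derivative have four. Along the same lines, [1, Corollary 4] gives a condition under which the expansion of a system with $m$ inputs should stop at order $m$.

One derivative of any order can be generated with two inputs [7]. However, if the degree of flatness of the minimum is unknown, one wants many orders at once. Grushkovskaya and Eisa [8] therefore generate

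$$\dot z=-\sum_{j<r,\ j\text{ odd}}\gamma_jJ^{(j)}(z),\qquad\gamma_j>0,\quad r\text{ even}, \tag{2}$$

using $r$ sinusoidal inputs with $r/2$ different exponents.

### 1.3 Motivation and contribution

In these works, every additional order costs additional inputs. We ask how far this relation between $m$ and $r$ can be improved. The table gives our bounds on the least $m$ for which all of $L_2,\dots,L_r$ can have nonzero limits, for $r\ge4$ and under Assumptions A1–A2 below.

| Gains | Lower bound | Upper bound |
|---|---|---|
| powers of $\omega$ | $m>\log_2\log_2r$ | $m\le\lceil\log_2\log_2r\rceil+5$ |
| arbitrary, of size $o(\omega)$ | $m\ge\alpha(r)-1$ | $m\le2\alpha(r)+4$ |

In Section 3, we determine how many gains are needed (Theorems 1 and 2). For power gains, we also solve this problem up to a factor of four for every finite set of orders. In Section 4, we turn these gains into inputs, both for general systems (Theorem 3) and for scalar ESC (Theorem 4), and we prove convergence of trajectories. The lower bounds use only the even orders, so they apply to (2). Our results count inputs in the limit $\omega\to\infty$. They do not bound the bandwidth of the waveforms or the frequency needed for a given accuracy.

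Several ideas come from other fields. Power gains lead to sets of factorization lengths in numerical monoids, where every finite subset of $\{2,3,\dots\}$ is known to occur [9]. Our question concerns the number of generators, and our determinant estimate is of the kind used for lattice polytopes [10]. The lower bound for arbitrary gains follows the argument that bounds ascending chains of polynomial ideals by the Ackermann function [11,12]. Long chains are known to exist, but the corresponding construction here needs more: forms of all degrees must vanish to exactly the same order along one curve. We obtain them through cancellations modelled on key polynomials [13]; see [14] for related examples of valuations with wild growth.

## 2 Preliminaries

**Assumptions.** We write $\varepsilon_i=a_i(\omega)/\omega$ for the scaled gains, and we impose the following throughout.

- **A1.** The vector fields are smooth and independent of $\omega$.
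- **A2.** The waveforms are continuous, $2\pi$-periodic, of zero mean and independent of $\omega$. Moreover, $\varepsilon_i\to0$ as $\omega\to\infty$.

Rational frequency ratios, as in [1], are covered by passing to a common period. The mean over one period is denoted by $\langle\cdot\rangle$.

**Averaging terms.** Let $X_1,\dots,X_m$ be noncommuting letters. Let the formal series $S(\tau)$ solve $S'=S\sum_iu_i(\tau)X_i$ with $S(0)=1$. By Chen's theorem [15],

$$\frac1{2\pi}\log S(2\pi)=\sum_{k\ge2}\Lambda_k(X_1,\dots,X_m),$$

where $\Lambda_k$ is a homogeneous Lie polynomial of degree $k$. The averaging terms of [1] are

$$L_k(z,\omega)=\omega\,\Lambda_k(\varepsilon_1b_1,\dots,\varepsilon_mb_m)(z). \tag{3}$$

We understand complete averaging term by term, as in [1, Corollary 4].

**Definition 1.** Order $k$ *survives* if $L_k(\cdot,\omega)$ converges pointwise to a vector field that is not identically zero. If every $L_k$ has a limit $G_k$ and only finitely many orders survive, then $\dot z=b_0+\sum_kG_k$ is the *complete averaging asymptote*.

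**Definition 2.** A list $\varepsilon(\omega)=(\varepsilon_1,\dots,\varepsilon_s)$ tending to zero *supports* order $k$ if there is a real form (homogeneous polynomial) $P$ of degree $k$ with $\omega P(\varepsilon(\omega))\to1$.

By (3), each coordinate of $L_k(z,\omega)$ at a fixed $z$ is $\omega$ times a form of degree $k$ in $\varepsilon$. Hence *every surviving order is supported by the scaled gains*. Repeated gains need to be listed only once.

**Convergence of trajectories.** We say that trajectories *converge* to those of $\dot z=G(z)$ if they do so uniformly on intervals $[t_0,t_0+t_f]$ of any fixed length. The convergence must be uniform in $t_0$ and over compact sets of initial states from which the limit solutions exist on that interval.

Let $Z=Z_2+\dots+Z_r$ be a Lie polynomial in letters $Y_1,\dots,Y_\ell$, with $Z_k$ homogeneous of degree $k$ and $Z_k=0$ for $k>r$. Attach each input $i$ to one letter $Y_{\sigma(i)}$. The inputs *realize* $Z$ if, for all smooth $b_0,f_1,\dots,f_\ell$ in any dimension, the trajectories of (1) with $b_i=f_{\sigma(i)}$ converge to those of $\dot z=b_0+Z(f_1,\dots,f_\ell)$.

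The next lemma is of a standard type [2–4]. It relates realization to the condition

$$\omega\,\Lambda_k(\varepsilon_1Y_{\sigma(1)},\dots,\varepsilon_mY_{\sigma(m)})\to Z_k. \tag{4}$$

**Lemma 1.** *(i) If the inputs realize $Z$, then (4) holds for every $k$.*

*(ii) Suppose $|\varepsilon|=O(\omega^{-\mu})$, $R\ge r$ and $(R+1)\mu>1$. If (4) holds for $k\le R$, then it holds for every $k$ and the inputs realize $Z$.*

*Proof.* Put $h=2\pi/\omega$.

(i) Take as state space the free associative algebra on the $Y_\beta$, truncated at any degree. Let $b_0=0$ and $f_\beta(x)=xY_\beta$. The solution with $x(0)=1$ satisfies $x(Nh)=\exp(Nh\sum_k\omega\Lambda_k)$ for integers $N\ge0$, with the arguments of $\Lambda_k$ as in (4). For $Nh\to1$ this converges to $\exp Z$. The truncated logarithm is a polynomial map, so (4) follows.

(ii) For $k>R$, the left side of (4) is $O(\omega^{1-k\mu})=o(1)$. Next, starting at a time $t\in h\mathbb Z$, expand $x(t+h)$ in iterated integrals up to length $R$ (the Chen–Fliess expansion). The following estimates are uniform on compact sets.

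The remainder is $O((|\varepsilon|+h)^{R+1})=o(h)$. The drift alone contributes $hb_0$, and longer words containing the drift contribute $o(h)$. The words without drift form the truncation of $\exp(h\sum_k\omega\Lambda_k)=1+hZ+o(h)$. Therefore

$$x(t+h)=x(t)+h\,(b_0+Z(f))(x(t))+o(h).$$

Within any period, the state moves by $O(|\varepsilon|+h)$. The discrete Gronwall inequality now gives convergence, as for Euler's method. ∎

**The inverse Ackermann function.** For positive integers $K$, let

$$A_1(K)=4K,\qquad A_{d+1}(K)=A_d^{(K)}(1),\qquad\alpha(r)=\min\{d\ge1:A_d(2)\ge r\},$$

where $A_d^{(K)}$ is the $K$-fold iterate. Each $A_d$ is increasing, with $A_d(1)=4$ and $A_d(K)\ge4K$. The first values of $A_d(2)$ are $8,\ 16,\ 256$ and $4^{4^{256}}$.

## 3 Orders supported by a given number of gains

### 3.1 Power gains

Write $\varepsilon_i=\omega^{-q_i}$ and call $q_i=1-p_i$ a *weight*. If a finite linear combination of real powers of $\omega$ tends to $1$, it must contain the power $\omega^0$. Thus order $k$ is supported if and only if

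$$q\cdot v=1\quad\text{for some }v\in\mathbb N^s\text{ with }|v|:=v_1+\dots+v_s=k, \tag{5}$$

where $\mathbb N$ includes zero. For the "if" direction, take $P=\varepsilon^v$. We call such a $v$ a *decomposition of length $k$*, since it writes $1$ as a sum of $k$ weights.

**Lemma 2.** *Let $v^{(1)},\dots,v^{(t)}$ be linearly independent decompositions of lengths $j_1,\dots,j_t$. Every decomposition $v$ in their linear span has $|v|\le j_1\cdots j_t$.*

*Proof.* Let $V$ be the matrix with rows $v^{(i)}$, and let $\mathbf j=V\mathbf 1$. Write $v=V^\top\lambda$. Since $Vq=\mathbf1$, we have $\lambda\cdot\mathbf1=1$. Consider the linear program

$$\text{maximize }\mu\quad\text{subject to}\quad\mu\,\mathbf j+Vw=\mathbf1,\quad\mu\ge0,\quad w\ge0.$$

It is feasible with $\mu=\min_i q_i>0$ and $w=q-\mu\mathbf1$, and its value is at most $1/j_1$. The constraint matrix has rank $t$. Hence there is an optimal basic solution, and $\mu$ is basic because it is positive. By Cramer's rule,

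$$\mu=\frac{\det[\mathbf1\mid V_I]}{\det[\mathbf j\mid V_I]}$$

for a set $I$ of $t-1$ columns. The numerator is a nonzero integer. In the denominator, subtract the columns of $V_I$ from the first column. The resulting matrix is nonnegative with row sums $j_1,\dots,j_t$, so its determinant has modulus at most $j_1\cdots j_t$. Thus $1/\mu\le j_1\cdots j_t$.

Finally, multiplying the constraint by $\lambda^\top$ gives $\mu|v|+v\cdot w=1$. Hence $|v|\le1/\mu$. ∎

For a finite set $\mathcal S\subset\{2,3,\dots\}$, let $\kappa(\mathcal S)$ be the least number of intervals $[j,j^2]$, with integer $j\ge2$, that cover $\mathcal S$.

**Theorem 1.** *Let $r\ge4$.*

*(i) If $s$ power gains support every even order in $[2,r]$, then $s>\log_2\log_2r$.*

*(ii) There are $\lceil\log_2\log_2r\rceil+3$ power gains that support all orders $2,\dots,r$.*

*(iii) The least number of power gains that support all orders in $\mathcal S$ lies between $\kappa(\mathcal S)$ and $4\kappa(\mathcal S)$.*

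*Proof.* Suppose that orders $j_1,\dots,j_t$ are supported and that $j_{i+1}>j_1\cdots j_i$ for each $i<t$. By Lemma 2 and induction, their decompositions are linearly independent. Hence $t\le s$. This observation gives both lower bounds.

(i) Take $j_1=2$ and $j_{i+1}=j_1\cdots j_i+2$. These numbers are even, and induction gives $j_1\cdots j_i=3^{2^{i-1}}-1$. The observation forces

$$r<j_{s+1}=3^{2^{s-1}}+1\le2^{2^s}.$$

(ii) Put $\Delta_s=4\cdot2^{2^{s-3}}$. For each $s\ge4$, we construct $s$ weights and an integer $M_s>\Delta_s$ with the following property:

> (∗) Every length in $[2,M_s]$ has a decomposition in which at most $M_s-\Delta_s$ parts differ from the smallest weight.

For $s=4$, take the weights $\{12,6,2,1\}/24$ and $M_4=24$, so that $M_4-\Delta_4=8$. Lengths $2,3,4$ come from $12+12$, $12+6+6$ and $6+6+6+6$. For the other lengths, use the parts below and complete the sum to $24$ with ones.

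| Length $k$ | Parts other than ones |
|---|---|
| $5\le k\le8$ | $12$, $6$ and $8-k$ twos |
| $9\le k\le13$ | $12$ and $13-k$ twos |
| $14\le k\le19$ | $6$ and $19-k$ twos |
| $20\le k\le24$ | $24-k$ twos |

Assume (∗) for $s$, and let $1/N_s$ be the smallest weight. Put $\delta=\Delta_s/2$, so that $\Delta_{s+1}=\delta^2$. Add the weight $1/N_{s+1}$, where $N_{s+1}=(\delta+1)N_s$, and set $M_{s+1}=M_s+\delta^2$.

For lengths up to $M_s$, keep the old decompositions. A length in $(M_s,M_{s+1}]$ can be written as $k+t\delta$ with $M_s-\delta<k\le M_s$ and $1\le t\le\delta$. The old decomposition of length $k$ has at least $k-(M_s-2\delta)>\delta$ parts equal to $1/N_s$. Split $t$ of them into $\delta+1$ equal parts each. This gives length $k+t\delta$.

In both cases, at most $M_s=M_{s+1}-\Delta_{s+1}$ parts differ from the new weight. This proves (∗) for $s+1$. Since $M_s>2^{2^{s-3}}$, part (ii) follows.

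(iii) Choose $j_1=\min\mathcal S$ and, as long as possible, $j_{i+1}=\min\{j\in\mathcal S:j>j_i^2\}$. The intervals $[j_i,j_i^2]$ cover $\mathcal S$, so there are at least $\kappa(\mathcal S)$ terms. By induction, $j_1\cdots j_i\le j_i^2<j_{i+1}$. The observation gives the lower bound.

For the upper bound, we show that the weights $\{1,2,j,2j\}/(2j^2)$ support all orders in $[j,2j^2]$. Start with $j$ parts of size $2j$. Halving some of them gives the lengths $j,\dots,2j$. Replacing $t$ of them by ones and twos gives every length in $[j-t+tj,\ j-t+2tj]$. For $t=1,\dots,j$, these intervals overlap and cover $[2j-1,2j^2]$. ∎

**Remark 1.** Using few gains does not require larger exponents. By (5), supporting order $r$ requires $\max_i p_i\ge1-1/r$. For large $r$, equality is attained by at most $\lceil\log_2\log_2r\rceil+13$ gains that support $2,\dots,r$.

To see this, let $j=\lfloor\sqrt{r/2}\rfloor$ and $i=\lceil\sqrt j\rceil$. The weights $1/r$ and $2/r$ cover $[r/2,r]$. The two blocks from (iii) for $i$ and $j$ cover $[i,r/2]$. The first stage of (ii) with $\Delta_s\ge i$ covers $[2,i]$. Induction gives $N_s\le\Delta_s^2$, and $\Delta_s<i^2/4$ at that stage, so $N_s\le r$. Hence all weights are at least $1/r$.

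### 3.2 Arbitrary gains

For other gains, a form can be much smaller than its monomials without vanishing identically. This changes the answer.

**Theorem 2.** *Let $r\ge4$.*

*(i) If $s$ scaled gains tending to zero support every even order in $[2,r]$, then $s\ge\alpha(r)-1$. No regularity in $\omega$ is required.*

*(ii) There are $2\alpha(r)+2$ scaled gains, each a finite sum of negative rational powers of $\omega$, that support all orders $2,\dots,r$.*

*The proof of Theorem 2 is given in Appendix A.*

## 4 Lie bracket approximation with few inputs and application to extremum seeking

### 4.1 General control-affine systems

**Theorem 3.** *Let A1–A2 hold, $\ell\ge2$ and $r\ge4$. Let $m^*$ be the least number such that every Lie polynomial $Z_2+\dots+Z_r$ in $\ell$ letters can be realized with at most $m^*$ inputs. With power gains,*

$$\lfloor\ell/2\rfloor\log_2\log_2r<m^*\le\ell\,(\lceil\log_2\log_2r\rceil+3).$$

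*With arbitrary gains,*

$$\lfloor\ell/2\rfloor(\alpha(r)-1)\le m^*\le\ell\,(2\alpha(r)+2).$$

*Proof.* For the upper bounds, take $\varepsilon_1,\dots,\varepsilon_s$ from Theorem 1(ii) or Theorem 2(ii), with forms $P_k$ such that $\omega P_k(\varepsilon)\to1$. Choose $\mu$ and $R$ as in Lemma 1(ii). We use $\ell s$ inputs indexed by pairs $(\beta,i)$. Input $(\beta,i)$ is attached to $Y_\beta$ and has scaled gain $\varepsilon_i$.

Expand $Z_k$ in brackets and $P_k$ in monomials. Under the substitution $X_{\beta,i}\mapsto\varepsilon_iY_\beta$,

$$[X_{\beta_1,i_1},[\dots,X_{\beta_k,i_k}]\dots]\ \mapsto\ \varepsilon_{i_1}\cdots\varepsilon_{i_k}\,[Y_{\beta_1},[\dots,Y_{\beta_k}]\dots].$$

Hence some homogeneous Lie polynomial $\hat Z_k$ in the $X_{\beta,i}$ is mapped to $P_k(\varepsilon)Z_k$. Put $\hat Z=\sum_{k=2}^r\hat Z_k$.

By Chow's theorem [16, Theorem 7.28], the exponential of any Lie polynomial is, modulo words longer than $R$, a finite product $e^{\xi_1}\cdots e^{\xi_N}$ in which each $\xi_t$ is a linear combination of letters. Apply this to $2\pi\hat Z$. Divide $[0,2\pi]$ into $N$ intervals. On the $t$th interval, let $\sum u_{\beta,i}X_{\beta,i}$ equal $\xi_t$ times a smooth bump of integral one.

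The waveforms have zero mean because $\hat Z$ has no part of degree one. Moreover, $\Lambda_k$ is the degree-$k$ part of $\hat Z$ for $k\le R$. Thus (4) holds for $k\le R$, and Lemma 1(ii) applies.

For the lower bounds, take

$$Z=\sum_{\beta\le\ell/2}\ \sum_{k=2}^r\operatorname{ad}_{Y_{2\beta-1}}^{k-1}Y_{2\beta}.$$

Any realization satisfies (4), by Lemma 1(i). Setting all letters except $Y_{2\beta-1}$ and $Y_{2\beta}$ to zero shows that the gains attached to this pair support $2,\dots,r$. Apply Theorem 1(i) or Theorem 2(i) to each of the $\lfloor\ell/2\rfloor$ pairs. ∎

### 4.2 Application to extremum seeking

Consider a scalar ESC system with smooth functions $F_i$:

$$\dot x=\sum_{i=1}^ma_i(\omega)F_i(J(x))\,u_i(\omega t). \tag{6}$$

We say that (6) *generates*

$$\dot z=\sum_{j=1}^{r-1}c_jJ^{(j)}(z) \tag{7}$$

if (7) is its complete averaging asymptote for every smooth $J$.

Our designs have the form

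$$\dot x=\omega\,\rho'(\omega t)+\omega^{1/3}J(x)\,u_0(\omega t),\qquad\rho(\tau)=\sum_{i=1}^s\eta_i(\omega)\rho_i(\tau). \tag{8}$$

Here the $\rho_i$ are trigonometric polynomials with $\rho_i(0)=0$, and $|\eta|=O(\omega^{-\mu})$ for some $\mu\in(0,2/3]$. This system has $s+1$ inputs. Let $Y$ and $X$ be the letters for the vector fields $1$ and $J$. Then $\operatorname{ad}_Y^jX$ corresponds to $J^{(j)}$.

**Lemma 3.** *For (8), the left side of (4) with $k=j+1$ equals*

$$\frac{\omega^{1/3}\langle u_0\rho^j\rangle}{j!}\operatorname{ad}_Y^jX+O(\omega^{-1/3}).$$

*Proof.* After substitution of the gains, $S'=S(\rho'Y+\omega^{-2/3}u_0X)$. Put $S=\tilde Se^{\rho Y}$. Then

$$\tilde S'=\omega^{-2/3}u_0\,\tilde S\sum_{j\ge0}\frac{\rho^j}{j!}\operatorname{ad}_Y^jX,\qquad\tilde S(0)=1,\qquad\tilde S(2\pi)=S(2\pi).$$

The part of $\log S(2\pi)$ that is linear in $X$ gives the stated term. In each fixed degree, the remaining part is $O(\omega^{-4/3})$. ∎

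**Theorem 4.** *Let A1–A2 hold and $r\ge4$.*

*(i) For any real $c_1,\dots,c_{r-1}$, some system (8) generates (7), and its trajectories converge to those of (7). It has at most $\lceil\log_2\log_2r\rceil+5$ inputs with power gains, or at most $2\alpha(r)+4$ inputs with arbitrary gains. One waveform is a trigonometric polynomial and the others are sinusoids.*

*(ii) Suppose $c_j\ne0$ for every odd $j<r$. Every system (6) that generates (7) has $m\ge\alpha(r)-1$. If it has power gains, then it has more than $\log_2\log_2r$ different exponents.*

*Proof.* (i) Take the list from Theorem 1(ii) or Theorem 2(ii), append $1/\omega$, and then replace $\omega$ by $\omega^{1/3}$. The resulting list $\eta=(\eta_1,\dots,\eta_s)$ has forms $P_j$ of degree $j$ with

$$\omega^{1/3}P_j(\eta)\to1,\qquad1\le j<r.$$

Choose $\mu\le2/3$ and $R$ as in Lemma 1(ii). Let $\rho_i(\tau)=\sin((R+1)^{i-1}\tau)$.

The products $\prod_i\rho_i^{v_i}$ with $|v|\le R$ have pairwise different highest frequencies, so they are linearly independent. We may therefore choose $u_0$ in their span with arbitrarily prescribed inner products against them. Choose it so that, identically in $y\in\mathbb R^s$,

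$$\Big\langle u_0\Big(\sum_iy_i\rho_i\Big)^j\Big\rangle=\begin{cases}j!\,c_jP_j(y),&1\le j<r,\\0,&j=0\text{ or }r\le j\le R.\end{cases}$$

The case $j=0$ says that $u_0$ has zero mean. Lemmas 3 and 1(ii) give the claim.

(ii) Replacing $J(x)$ by $J(\lambda x)$ replaces $G_k(z)$ by $\lambda^{k-1}G_k(\lambda z)$. Comparing powers of $\lambda$ in (7) at $z=0$ gives $G_{j+1}(0)=c_jJ^{(j)}(0)$. For $J=e^x$, every even order in $[2,r]$ therefore survives. Apply Theorems 1(i) and 2(i). ∎

Theorem 4(i), with all $c_j\ne0$ and $J=e^x$, gives the upper bounds in the table of Section 1.3. The lower bounds are Theorems 1(i) and 2(i).

If the coefficients need not be prescribed, sinusoids alone suffice. The idea is to make the weight of each dither proportional to its frequency.

**Proposition 1.** *Let $\nu_1,\dots,\nu_s$ be distinct positive integers not exceeding the integer $W$. Let $C_j$ be the number of ordered $j$-tuples with entries in $\{\nu_1,\dots,\nu_s\}$ and sum $W$. Then*

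$$\dot x=-2\sum_{i=1}^s\nu_i\,\omega^{1-\nu_i/(3W)}\sin(\nu_i\omega t)-\omega^{1/3}J(x)\cos(W\omega t) \tag{9}$$

*generates*

$$\dot z=-\sum_{j=1}^W\frac{C_j}{j!}J^{(j)}(z), \tag{10}$$

*and its trajectories converge to those of (10).*

*Proof.* Put $\theta=\omega^{-1/(3W)}$. System (9) is (8) with $u_0=-\cos W\tau$ and

$$\rho=\sum_i\theta^{\nu_i}\big(e^{\mathrm i\nu_i\tau}+e^{-\mathrm i\nu_i\tau}-2\big).$$

Every term of $\rho^j$ is a multiple of $\theta^ae^{\mathrm ib\tau}$ with $|b|\le a$. Equality holds exactly when all $j$ factors are exponentials of the same sign. Only $b=\pm W$ contributes to $\langle u_0\rho^j\rangle$. Thus $\langle u_0\rho^j\rangle=-\theta^W(C_j+O(\theta))$. Since $\theta^W=\omega^{-1/3}$, Lemmas 3 and 1(ii) apply. ∎

**Corollary 1.** *For $r\ge4$, there is a system (9) with $\lceil\log_2\log_2r\rceil+4$ sinusoidal inputs such that $C_j=0$ for all even $j$ and $C_j\ge1$ for all odd $j\le r$. For every cost $J=(x-x^*)^{2d}$ with $2\le2d\le r$, the point $x^*$ is globally exponentially stable for (10), and semi-globally practically uniformly asymptotically stable for (9).*

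*Proof.* Repeat the induction in Theorem 1(ii) for odd lengths only, starting from $\{27,9,3,1\}/27$ and $M_4=27$. Repeatedly splitting a part into three gives the lengths $1,3,\dots,27$. At most $9\le M_4-\Delta_4$ parts differ from the smallest one, so (∗) holds for these lengths.

Every $\delta$ in the induction is even. Hence $k$ and $k+t\delta$ have the same parity, and every $N_s$ is odd. Stop at $s=\lceil\log_2\log_2r\rceil+3$ and take $W=N_s$ and $\nu_i=Wq_i$. These are odd integers, which gives the assertions on $C_j$.

For the stated costs, every odd derivative of $J$ is a nonnegative multiple of an odd power of $x-x^*$. Keeping only $j=2d-1$ in (10) gives

$$(z-x^*)\dot z\le-2d\,(z-x^*)^2.$$

Convergence of trajectories to a globally uniformly asymptotically stable system implies the stated practical stability [18]. ∎

**Example 1.** For $W=9$ and $\nu=(1,3,9)$, the four sinusoids in (9) generate

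$$\dot z=-J'-\frac{1}{3!}J^{(3)}-\frac{10}{5!}J^{(5)}-\frac7{7!}J^{(7)}-\frac1{9!}J^{(9)}.$$

The design of [8] uses ten inputs to excite these derivatives. For $W=27$ and $\nu=(1,3,9,27)$, five sinusoids replace twenty-eight. In exchange, [8] leaves the coefficients free, and its oscillations decay faster with $\omega$ than those of (9).

**Example 2.** Let $W\ge3$ and $\nu=(1,W-1)$. Then (9) has $m=3$ inputs, with exponents

$$\frac13,\qquad1-\frac1{3W},\qquad1-\frac{W-1}{3W}.$$

Their sum is $2=m-1$, and every $L_k$ converges. Nevertheless, the asymptote is $\dot z=-J''-J^{(W)}/W!$, so the arbitrarily high order $W+1$ survives. Thus [1, Corollary 4], with its hypothesis read as a sum over the $m$ inputs, fails for $m=3$.

**Remark 2.** Sinusoids alone cannot replace the trigonometric polynomial in Theorem 4(i). Suppose that all waveforms are sinusoids and that each vector field is $1$ or $J$. There are countably many choices of frequencies and vector fields. For each choice, the value of $L_{j+1}$ at $z=0$ for $J=x^j/j!$ is $\omega\Pi_j(y)$. Here $\Pi_j$ is a polynomial in the $2m$ scaled sine and cosine amplitudes $y$.

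Hence $(c_1,\dots,c_{r-1})$ lies in the closure of a semialgebraic set of dimension at most $2m+1$, and this closure has the same dimension. Almost every coefficient vector therefore requires $m\ge(r-2)/2$, whatever the gains.

## 5 Conclusion

For fixed periodic waveforms, keeping all orders $2,\dots,r$ in the complete averaging asymptote takes $\log_2\log_2r+O(1)$ inputs with power gains, and $\Theta(\alpha(r))$ inputs with arbitrary gains of size $o(\omega)$. In particular, no fixed number of inputs serves all $r$. The constructions apply to arbitrary combinations of brackets and give explicit scalar ESC laws. We have not closed the factor of two between the inverse Ackermann bounds. It also remains to be seen how much of the saving persists when bandwidth and accuracy are prescribed at a finite frequency.

## Appendix A: Proof of Theorem 2

**Part (i).** Let $P_2,P_4,\dots$ be forms of the even degrees up to $r$ with $\omega P_{2i}(\varepsilon)\to1$. If $P_{2i+2}$ belonged to the ideal $(P_2,\dots,P_{2i})$, it would equal $\sum_{t\le i}H_tP_{2t}$ with forms $H_t$ of positive degree. Since $\varepsilon\to0$, we would have $\omega P_{2i+2}(\varepsilon)\to0$, a contradiction. So each form lies outside the ideal generated by its predecessors. As $r\ge4$, this forces $s\ge2$.

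Let $\mathcal R_k$ be the space of forms of degree $k$. Let $I_k$ be the degree-$k$ part of the ideal generated by all the $P_{2i}$. We have shown that

$$\dim I_{2i+2}>\dim\mathcal R_2I_{2i}\qquad(2i+2\le r). \tag{A.1}$$

Order the monomials of each degree lexicographically, with $\varepsilon_1>\dots>\varepsilon_s$. We use Macaulay's theorem [17, Chapter 6] in the following form. If $0\ne V\subset\mathcal R_k$ is a subspace and $w$ is the $(\dim V)$th largest monomial of degree $k$, then $\dim\mathcal R_2V$ is at least the number of monomials of degree $k+2$ that are $\ge w\varepsilon_s^2$.

Let $w_i$ be the $(\dim I_{2i})$th largest monomial of degree $2i$. By (A.1) and Macaulay's theorem, $w_{i+1}<w_i\varepsilon_s^2$. These two monomials have the same degree, so they differ within their first $s-1$ exponents. Let $v^{(i+1)}\in\mathbb N^{s-1}$ list the first $s-1$ exponents of $w_i$. Then

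$$v^{(2)}>v^{(3)}>\dots>v^{(\lfloor r/2\rfloor+1)}$$

in lexicographic order, and the entries of $v^{(i)}$ are less than $2i$.

We claim that any strictly decreasing sequence $v^{(a)}>\dots>v^{(b)}$ in $\mathbb N^d$, with $a\ge1$ and this bound on its entries, satisfies

$$4(b+1)\le A_d(4a). \tag{A.2}$$

For $d=1$ there are at most $2a$ terms, so $b+1\le3a$ and (A.2) holds. In dimension $d+1$, the first entry is nonincreasing. It splits the sequence into at most $2a$ blocks on which it is constant. By induction, a block with indices $c,\dots,c'-1$ has $4c'\le A_d(4c)$. Since $4a\le A_d^{(2a)}(1)$, we obtain

$$4(b+1)\le A_d^{(2a)}(4a)\le A_d^{(4a)}(1)=A_{d+1}(4a).$$

This proves (A.2). With $a=2$ and $d=s-1$, it gives

$$r\le A_{s-1}(8)\le A_{s-1}(A_s(3))=A_s(4)=A_{s+1}(2).$$

Hence $\alpha(r)\le s+1$.

**Part (ii).** Let $y$ be a finite list of polynomials in a variable $\theta$, containing $\theta$ itself. For an integer $v\ge0$, let $\operatorname{cost}(v)$ be the least degree of a real polynomial $p$ with

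$$p(y(\theta))=\theta^v(1+O(\theta))\qquad(\theta\to0).$$

Multiplying polynomials shows that $\operatorname{cost}(v+v')\le\operatorname{cost}(v)+\operatorname{cost}(v')$. Enlarging the list cannot increase a cost.

**Lemma 4.** *For all integers $d,\bar K\ge1$, there are an integer $g\ge1$ and a list of $2d+1$ polynomials with the following properties. The list contains $\theta$ and $\theta^g$, and each entry is a sum of positive powers of $\theta$. For all integers $1\le K\le\bar K$ and $0\le e\le2A_d(K)-2K$, we have $gK-e\ge0$ and*

$$\operatorname{cost}(gK-e)\le K+e. \tag{A.3}$$

*Proof.* **For $d=1$**, take $(\theta,\theta^3,\theta^7)$ and $g=7$. Write $e=7a+b\le6K$ with $0\le b\le6$. If $b=0$, the cost is at most $K$. Otherwise $a\le K-1$ and

$$\operatorname{cost}(7K-e)\le K-1+\operatorname{cost}(7-b).$$

Since $\operatorname{cost}(6)\le2$ and $\operatorname{cost}(v)\le3$ for $v\le5$, the right side is at most $K+b$.

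**From $d$ to $d+1$**, define

$$K_1=1,\qquad K_{k+1}=A_d(K_k),\qquad e_k=2K_k-1.$$

Take the list and the integer $g$ for level $d$, with $K_{\bar K}$ in place of $\bar K$. Put $\beta_k=e_k+gK_k$ and choose an integer $g'>\max_{k\le\bar K}\beta_k$. For $1\le k\le\bar K$, let

$$U_k=\sum_{i=k}^{\bar K}\theta^{\,ig'-(\beta_k+\dots+\beta_i)}.$$

The exponents are positive and strictly increasing in $i$. Hence

$$U_k=\theta^{kg'-\beta_k}(1+O(\theta)). \tag{A.4}$$

Append only the two polynomials $\theta^{g'}$ and $U_1$ to the list. The other $U_k$ are recovered through the exact cancellation

$$U_{k+1}=\theta^{e_k}(\theta^g)^{K_k}U_k-(\theta^{g'})^k.$$

It follows that $U_k$ is a polynomial of degree at most $K_k+k-1$ in the entries of the new list. This is clear for $k=1$. If it holds for $k$, then the degree of $U_{k+1}$ is at most

$$e_k+2K_k+k-1=4K_k+k-2\le K_{k+1}+k.$$

We now verify (A.3) at level $d+1$, with $g'$ in place of $g$. The case $e=0$ is immediate. Let $1\le e\le2A_{d+1}(K)-2K$. Since $K_{K+1}=A_{d+1}(K)$, we have $e_1\le e\le e_{K+1}$. Choose $k\le K$ with $e_k\le e\le e_{k+1}$. Then

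$$0\le e-e_k\le2A_d(K_k)-2K_k.$$

Write

$$g'K-e=(K-k)g'+(kg'-\beta_k)+\big(gK_k-(e-e_k)\big).$$

All three summands are nonnegative. The first has cost at most $K-k$. By (A.4), the second has cost at most $K_k+k-1$. By the induction hypothesis, the third has cost at most $K_k+e-e_k$. The total is at most

$$K+e+2K_k-1-e_k=K+e.\qquad∎$$

To finish, apply Lemma 4 with $d=\alpha(r)$ and $K=\bar K=2$. Let $2\le k\le r$. Since $r\le A_d(2)\le2A_d(2)-2$, we may take $e=k-2$ in (A.3). This gives a polynomial $p_k$ of degree at most $k$ with

$$p_k(y(\theta))=\theta^{2g+2-k}(1+O(\theta)).$$

Define the $2d+2$ scaled gains

$$(\varepsilon_0,\varepsilon_1,\dots,\varepsilon_{2d+1})=\big(\theta,\ \theta y_1(\theta),\ \dots,\ \theta y_{2d+1}(\theta)\big),\qquad\theta=\omega^{-1/(2g+2)}.$$

The homogenization $P_k(\varepsilon)=\varepsilon_0^k\,p_k(\varepsilon_1/\varepsilon_0,\dots,\varepsilon_{2d+1}/\varepsilon_0)$ is a form of degree $k$, and

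$$\omega P_k(\varepsilon(\omega))=\omega\,\theta^{2g+2}(1+O(\theta))\to1.$$

Thus all orders $2,\dots,r$ are supported. ∎
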